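# The Price of a Random Target: Minimax Rates for Functionals of Large Volatility Matrices under Microstructural Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrated volatility matrix of $p$ assets is random, because volatility may react to past prices. We show that this changes the minimax rates for scalar summaries of the matrix. Driftless prices are observed $n$ times, with noise that is independent of them, is independent over time and has bounded covariance.

Suppose first that $p\le n^{1/2}$ and that the spot volatility is bounded in spectral norm. Let a linear functional be chosen from an arbitrary bounded set in a path-dependent way. Its minimax risk is, up to constants, $n^{-1/4}$ times a generic chaining functional of the set with exponents $8/3$ and $8/7$. Applied to the set of gradients, this formula gives the minimax risk for every smooth functional of a well-conditioned matrix, up to a remainder of order $p/n^{1/2}$. For the normalized inverse variance of the minimum variance portfolio, the rate is $p^{3/8}n^{-1/4}$ when $p\le n^{1/2-\epsilon}$, whereas $n^{-1/4}$ is attainable under constant volatility.

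We also study approximate factor models in which the idiosyncratic part is $\ell_q$-sparse with fixed radius, $0<q<1$, and $p$ is a sufficiently large power of $n$. There the same number is as hard to estimate as the whole inverse matrix in spectral norm: its minimax rate is $(\log p/n^{1/2})^{(1-q)/2}$.

**Key words and phrases:** Factor model; generic chaining; minimum variance portfolio; pre-averaging; volatility feedback

## 1 Introduction

From $n$ noisy observations of a fixed number of assets, the integrated volatility matrix $\Gamma$ can be estimated at the optimal rate $n^{-1/4}$ (Gloter and Jacod, 2001; Jacod et al., 2009; Bibinger et al., 2014). For a large number $p$ of assets, Tao et al. (2013) found the minimax rate for sparse matrices. Fan and Kim (2018) obtained sub-Gaussian concentration of each entry under heavy-tailed noise. They combined it with the POET procedure of Fan et al. (2013) to estimate $\Gamma$ and $\Gamma^{-1}$ in a factor model, and Shin et al. (2023) treated heavier tails. Fan and Kim point out a basic difference from covariance estimation: the target $\Gamma$ is random. In their entrywise bound this only turns $\log p$ into $\log(p\vee n)$.

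The matrix is often a means to a single number, such as the risk of a portfolio. Norm bounds apply to such numbers, but for i.i.d. data they are wasteful, since smooth functionals can be estimated at the fixed-dimensional rate while $p$ grows (Koltchinskii, 2021). We ask what remains of this when prices are noisy and volatility reacts to them. Related high-frequency work restricts the dependence of volatility on the driving Brownian motions (Zheng and Li, 2011), or constructs estimators of the minimum risk under structural conditions (Cai et al., 2020). We know of no published minimax theory for this question.

We prove three kinds of results.

1. For $p\le n^{1/2}$ and spot volatility bounded in spectral norm, we find the minimax risk for a path-dependent linear functional from any bounded set (Theorem 3.1). This determines the risk for smooth functionals of a well-conditioned $\Gamma$, up to a second-order remainder (Theorem 4.1).
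2. For well-conditioned $\Gamma$ and $p\le n^{1/2-\epsilon}$, the minimax rate for $\varphi(\Gamma)=\mathbf 1^\top\Gamma^{-1}\mathbf 1/p$ is $p^{3/8}n^{-1/4}$ (Theorem 4.2). This lies strictly between the constant-volatility rate $n^{-1/4}$ and the spectral-norm rate $p^{1/2}n^{-1/4}$.
3. In the factor model of Fan and Kim, with fixed sparsity radius, $0<q<1$ and $p$ a large enough power of $n$, their spectral-norm rate for $\Gamma^{-1}$ cannot be improved even for the scalar $\varphi(\Gamma)$. Under constant volatility it can be improved polynomially (Theorem 4.3).

The exponent $3/8$ has a simple source. Pre-averaging over $J\ge n^{1/2}$ windows makes an error of order $J^{-1/2}$ per entry that comes from the prices, and one of order $J^{3/2}/n$ that comes from the noise. The direction of interest may be correlated with the first error but not with the second. With $e^N$ possible directions the total is $(N/J)^{1/2}+J^{3/2}/n$, whose minimum has order $N^{3/8}n^{-1/4}$. For a general set, our estimator assigns a separate bandwidth to each link of a chaining decomposition.

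Several ideas are borrowed. Selection bias is studied in post-selection inference and adaptive data analysis (Berk et al., 2013; Wang et al., 2016; Russo and Zou, 2020). Our complexity measure is the version with nets of Talagrand's $\gamma_{\alpha,\beta}$, and we use Fernique's convexity argument for majorizing measures (Talagrand, 2021). Liu (2025) and Zadik (2026) relate the Gaussian width to integrals of information and of Bayes risk, and Proposition 5.3 adapts that approach to other exponents. Integration by parts over rotations is used by Chatterjee and Meckes (2008), hyperbolic truncation of higher-order terms by Robins et al. (2008), and priors with sparse random rows by Cai and Zhou (2012).

## 2 The model set-up

On a filtered space with filtration $(\mathcal F_t)$, the log-prices follow
$$dX(t)=\vartheta^\top(t)\,dW^*_t+\sigma^\top(t)\,dW_t,\qquad 0\le t\le1 .$$
Here $W^*$ and $W$ are independent Brownian motions, and $\vartheta,\sigma$ are progressively measurable. The drift is zero, as in Fan and Kim (2018). The spot and integrated volatility matrices are
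$$\gamma(t)=\vartheta^\top(t)\vartheta(t)+\sigma^\top(t)\sigma(t),\qquad \Gamma=\int_0^1\gamma(t)\,dt .$$
With $n$ even and $t_k=k/n$, we observe $Y(t_k)=X(t_k)+\varepsilon(t_k)$ for $k=0,\dots,n$.

**Assumption 1.** The vectors $\varepsilon(t_k)$ are independent and centered, with $\operatorname{cov}\{\varepsilon(t_k)\}\preceq I$. They are jointly independent of $\mathcal F_1$.

We call $[0,1/2)$ the morning and $[1/2,1]$ the afternoon. A model is *static* if $\gamma$ is nonrandom and constant on each of them.

**Remark 1.** All our lower bounds use i.i.d. standard normal noise and a random volatility that is constant on each half of the day. They do not rely on heavy tails or rough volatility paths.

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, Frobenius norm $\|\cdot\|_F$ and spectral norm $\|\cdot\|_2$. Write $\operatorname{sym}(B)=(B+B^\top)/2$, and let $|\cdot|$ be the Euclidean norm or the cardinality. Put
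$$m=\lceil n^{1/2}\rceil,\qquad J_l=2^lm .$$
The constants $c,C$, and the meaning of "large $n$", depend only on parameters declared fixed. They never depend on $p$ or on the functional.

## 3 Estimation of path-dependent linear functionals

**Assumption 2.** For a fixed $\nu$, $\|\gamma(t)\|_2\le\nu$ for all $t$ almost surely, and $p\le n^{1/2}$.

Let $\mathcal A\subset\mathbb S$ be bounded and nonempty. An $\mathcal F_1$-measurable $A\in\mathcal A$ is revealed together with the data, and we wish to estimate $\langle A,\Gamma\rangle$. For example, $A=ww^\top$ gives the integrated variance of a portfolio $w$ chosen in the light of the price path. Define
$$\mathcal R(\mathcal A)=\inf_{\widehat\theta}\ \sup\ \mathrm E\,\big|\widehat\theta(Y,A)-\langle A,\Gamma\rangle\big| ,$$
where the supremum is over all models satisfying Assumptions 1 and 2 and all such $A$.

For a finite $T\subset\mathbb S$, let
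$$\mathfrak g(T)=\inf_{(T_j)}\ \max_{A\in T}\Big[\sum_{j\ge0}\big\{2^{3j/8}\operatorname{dist}(A,T_j)\big\}^{8/7}\Big]^{7/8}. \tag{3.1}$$
Here $T_0=\{0\}$, the sets $T_j\subset\mathbb S$ satisfy $|T_j|\le2^{2^j}$, and distance is measured in Frobenius norm. Let $\mathfrak g(\mathcal A)$ be the supremum of $\mathfrak g(T)$ over finite $T\subset\mathcal A$.

To construct the estimator, fix an even $M$ and split the observations by their index modulo $M$. For $m\le J\le n/(2M)$ and $2\le j\le J-2$, set
$$g_j(t)=\cos\{\pi(Jt-j)/2\}\,\mathbf 1(|Jt-j|\le1),\qquad w_{jk}=g_j(t_k)-g_j(t_k+M/n).$$
Define
$$Z_j^a=\sum_{k\equiv a\ (\mathrm{mod}\ M)}w_{jk}Y(t_k),\qquad \widehat\Gamma^{(i)}_J=\sum_j\operatorname{sym}\big\{Z_j^{2i}(Z_j^{2i+1})^\top\big\},\quad 0\le i<M/2 . \tag{3.2}$$
The two factors carry independent noise, so no correction for the noise variance is needed. Proposition 5.2 writes each $A$ in a finite set as $\sum_lA_l$, and our estimator is
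$$\widehat\theta=\sum_{l:\,J_l\le n/(2M)}\big\langle A_l,\widehat\Gamma^{(i)}_{J_l}\big\rangle \tag{3.3}$$
for any one $i$. If $\mathcal A$ is infinite, we first round $A$ to a fine finite subset.

**Theorem 3.1.** *Under Assumptions 1 and 2, for large $n$ and every bounded nonempty $\mathcal A\subset\mathbb S$,*
$$c\,n^{-1/4}\,\mathfrak g(\mathcal A)\ \le\ \mathcal R(\mathcal A)\ \le\ C\,n^{-1/4}\,\mathfrak g(\mathcal A).$$
*The estimator (3.3) attains the upper bound.*

**Remark 2.** Let $D=\sup_{A\in\mathcal A}\|A\|_F$ and $N\ge1$. Suppose that $\mathcal A$ has $\eta D$-nets of size $(C/\eta)^{CN}$ for $0<\eta<1$, and contains $\lfloor e^{cN}\rfloor$ points at mutual distance at least $cD$. Then (3.1) gives $\mathfrak g(\mathcal A)\asymp DN^{3/8}$. For portfolios with $|w|\le1$ and at most $s$ assets, the minimax risk is therefore of order $\{s\log(ep/s)\}^{3/8}n^{-1/4}$. A union bound at the usual bandwidth $J\asymp n^{1/2}$ gives the exponent $1/2$ in place of $3/8$.

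## 4 Nonlinear functionals and factor models

Fix $0<\kappa_1<\kappa_2\le\nu/2$ and let $\mathcal K=\{\Gamma:\kappa_1I\preceq\Gamma\preceq\kappa_2I\}$. For $f:\mathcal K\to\mathbb R$, put
$$\mathcal R(f)=\inf_{\widehat f}\ \sup\ \mathrm E\,|\widehat f(Y)-f(\Gamma)| .$$
The supremum is over models that satisfy Assumptions 1 and 2 and have $\Gamma\in\mathcal K$ almost surely. Nothing is selected here, but the gradient $\nabla f(\Gamma)$ is a path-dependent direction.

**Theorem 4.1.** *Suppose that $f$ is differentiable and that*
$$|\langle\nabla f(\Gamma)-\nabla f(\Gamma'),H\rangle|\le\Lambda\|\Gamma-\Gamma'\|_2\|H\|_2\qquad(\Gamma,\Gamma'\in\mathcal K,\ H\in\mathbb S).$$
*Let $\mathfrak g_f=\mathfrak g(\{\nabla f(\Gamma):\Gamma\in\mathcal K\})$. Then, for large $n$ and $p\le n^{1/2}$,*
$$c\,\frac{\mathfrak g_f}{n^{1/4}}-C\frac{\Lambda p}{n^{1/2}}\ \le\ \mathcal R(f)\ \le\ C\,\frac{\mathfrak g_f}{n^{1/4}}+C\frac{\Lambda p}{n^{1/2}} .$$

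**Remark 3.** For $f(\Gamma)=p^{-1}\log\det\Gamma$, the gradients $\Gamma^{-1}/p$ fill a spectral-norm ball. Remark 2 applies with $D\asymp p^{-1/2}$ and $N=p^2$. Hence $\mathcal R(f)\asymp(p/n)^{1/4}$ for $p\le cn^{1/3}$.

Let $\mathbf e=p^{-1/2}\mathbf 1$ and $\varphi(\Gamma)=\mathbf e^\top\Gamma^{-1}\mathbf e$. The smallest variance of a fully invested portfolio is $1/\{p\varphi(\Gamma)\}$. For this functional, higher-order corrections remove the remainder.

**Theorem 4.2.** *Fix $\epsilon>0$. For large $n$ and $1\le p\le n^{1/2-\epsilon}$,*
$$c\,p^{3/8}n^{-1/4}\le\mathcal R(\varphi)\le C\,p^{3/8}n^{-1/4}.$$
*Over the static models in the same class, the minimax risk is at most $Cn^{-1/4}$.*

We now allow larger $p$ and replace Assumption 2 by the factor structure of Fan and Kim (2018), with a fixed sparsity radius.

**Assumption 3.** For fixed $r\ge1$, $q\in(0,1)$ and $S$, the following hold almost surely.

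(a) $\max_i\gamma_{ii}(t)\le S$ for all $t$.

(b) $\Theta=\int_0^1\vartheta^\top\vartheta\,dt$ has rank $r$. Its eigenvalues satisfy $\bar\lambda_1\le Sp$ and $\bar\lambda_j-\bar\lambda_{j+1}\ge p/S$ for $j\le r$. The entries of its $r$ leading unit eigenvectors are at most $Sp^{-1/2}$ in absolute value.

(c) $\Sigma=\Gamma-\Theta$ satisfies $\Sigma\succeq I/S$ and $\max_i\sum_j|\Sigma_{ij}|^q(\Sigma_{ii}\Sigma_{jj})^{(1-q)/2}\le S$.

**Theorem 4.3.** *Let $S$ be large enough in terms of $r$. Fix $b_2\ge b_1>\max(q,1/4)$, let $n^{b_1}\le p\le n^{b_2}$, and put $\alpha_n=(\log p/n^{1/2})^{(1-q)/2}$. The following hold over the models satisfying Assumptions 1 and 3.*

*(a) $\displaystyle\liminf_{n\to\infty}\ \inf_{\widehat\varphi}\ \sup\ \Pr\{|\widehat\varphi-\varphi(\Gamma)|\ge c\alpha_n\}\ge1/2$.*

*(b) A POET estimator satisfies $|\varphi(\widehat\Gamma_{POET})-\varphi(\Gamma)|\le\|\widehat\Gamma_{POET}^{-1}-\Gamma^{-1}\|_2\le C\alpha_n$ with probability tending to one, uniformly.*

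*(c) Over the static models, some estimator of $\varphi(\Gamma)$ has error $O_P(n^{-1/4}+\alpha_n^2)$, uniformly.*

Part (b) is essentially Theorem 4.1 of Fan and Kim (2018). Parts (a) and (c) are the new statements.

### 4.1 Discussion on the scope of the results

The lower bounds are worst-case statements over the class of adapted volatilities. They do not say that a particular parametric volatility model is this hard. The nets in (3.1) and the pilot estimator used for Theorems 4.1 and 4.2 are not claimed to be computable in polynomial time. Theorem 4.3 does not cover $q=0$ or a growing sparsity radius.

## 5 Proofs

### 5.1 Proofs of Section 3

Call a random $V\in\mathbb S$ *sub-Gaussian* if $\Pr(|\langle A,V\rangle|>t\|A\|_F)\le2e^{-ct^2}$ for all nonrandom $A$ and all $t>0$.

Summation by parts gives $Z_j^a=U_j^a+\zeta_j^a$, where
$$U_j^a=\int_0^1g_j^a\,dX,\qquad\zeta_j^a=\sum_{k\equiv a}w_{jk}\varepsilon(t_k),$$
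and $g_j^a(t)$ is the value of $g_j$ at the first point of $(a+M\mathbb Z)/n$ not before $t$. We have $|g_j^a-g_j|\le CJ/n$ and $|w_{jk}|\le CJ/n$. The quantities $g_j^a(t)$ and $w_{jk}$ vanish unless $t$ and $t_k$ lie in $I_j=((j-2)/J,(j+1)/J]$. Intervals $I_j$ with the same $j$ modulo 3 are disjoint.

Let $U^a$ have columns $U_j^a$. With $a=2i$ and $a'=2i+1$, write $\widehat\Gamma_J^{(i)}-\Gamma=b_J+Q_J+N_J$, where
$$b_J=\int_0^1\Big(\sum_jg_j^ag_j^{a'}-1\Big)\gamma\,dt,\qquad Q_J=\operatorname{sym}\{U^a(U^{a'})^\top\}-\Gamma-b_J ,$$
and $N_J$ collects the terms that contain noise.

**Proposition 5.1.** *Under Assumptions 1 and 2 the following hold.*

*(a) $\|b_J\|_2\le CJ/n$, and $\mathrm E\|Q_J\|_2^k\le C(p/J)^{k/2}$ for each fixed $k$. For nonrandom $A$, $\langle A,Q_J\rangle$ is centered with variance at most $C\|A\|_F^2/J$.*

*(b) $Q_J=J^{-1/2}V_J+Q_J'$, where $V_J$ is sub-Gaussian and $\mathrm E\|Q'_J\|_F\le Ce^{-cJ}$.*

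*(c) Let the $\sigma$-field $\mathcal X\supset\mathcal F_1$ be independent of the noise in classes $a,a'$. Then $\mathrm E(N_J\mid\mathcal X)=0$. There is an $\mathcal F_1$-measurable $\Upsilon$, with every fixed moment bounded, such that for $\mathcal X$-measurable $A_l\in\mathbb S$,*
$$\mathrm E\Big[\Big(\sum_l\langle A_l,N_{J_l}\rangle\Big)^2\,\Big|\,\mathcal X\Big]\le\frac{C\Upsilon}{m}\sum_l8^l\|A_l\|_F^2 .$$

**Proof of Proposition 5.1.** The sum $\sum_jg_j^2$ is at most one and equals one on $[2/J,1-2/J]$. Since $1/J\le J/n$, the bound on $b_J$ follows.

Let $U_j^a(t)$ be the integral up to time $t$. By Itô's formula, $\langle A,Q_J\rangle$ is the terminal value of a continuous martingale with quadratic variation at most
$$\mathcal V=C\sum_{b\in\{a,a'\}}\sum_j\int_{I_j}|AU_j^b(t)|^2dt .$$
Hence $\mathrm Ee^{\langle A,Q_J\rangle}\le(\mathrm Ee^{2\mathcal V})^{1/2}$.

Let $\mathrm E_j$ denote conditional expectation at the left end of $I_j$. Then $\mathrm E_j\exp\{v^\top U_j^b(t)\}\le\exp(C|v|^2/J)$. Introducing an independent standard normal vector $\eta$, we get for $\|A\|_2\le cJ$
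$$\mathrm E_j\exp\{C|AU_j^b(t)|^2/J\}\le\mathrm E\exp\{C'|A\eta|^2/J^2\}\le\exp\{2C'\|A\|_F^2/J^2\}.$$
Apply Hölder's inequality over the six values of $(b,\,j\bmod3)$, Jensen's inequality in $t$, and successive conditioning. This gives
$$\mathrm E\exp\langle A,Q_J\rangle\le\exp(C\|A\|_F^2/J)\qquad\text{if }\|A\|_2\le cJ. \tag{5.1}$$
The variance bound follows. Taking $A$ of rank one and using a $1/4$-net of the sphere yields
$$\Pr\big[\|Q_J\|_2>C\{\sqrt{(p+t)/J}+(p+t)/J\}\big]\le2e^{-t},$$
which completes (a).

For (b), the event $\mathcal E=\{\|Q_J\|_2\le C\}$ has probability at least $1-2e^{-J}$. Split any $A$ spectrally as $A'+A''$, where $A''$ keeps the eigenvalues exceeding $cJ$ in absolute value. The nuclear norm of $A''$ is at most $\|A\|_F^2/(cJ)$. Applying (5.1) to $A'$ gives $\mathrm E(e^{\langle A,Q_J\rangle}\mathbf 1_{\mathcal E})\le\exp(C\|A\|_F^2/J)$ for every $A$. So $V_J=J^{1/2}Q_J\mathbf 1_{\mathcal E}$ is sub-Gaussian. The Cauchy–Schwarz inequality bounds $Q_J'$.

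For (c), take unit vectors $v,w$. The variable $v^\top U^aw$ is a stochastic integral with quadratic variation at most $C/J$. A net argument therefore bounds every moment of $\|U^a\|_2$. Let $\Upsilon=1+\sum_l4^{-l}\sum_a\|U^a_{(l)}\|_2^2$, where $U^a_{(l)}$ is $U^a$ for $J=J_l$.

At level $l$, the terms linear in the noise have conditional standard deviation at most $C(2^l/m)^{1/2}\|A_l\|_F\max_a\|U^a_{(l)}\|_2$. Summing over $l$ by the Cauchy–Schwarz inequality gives the required bound for them.

The remaining term is
$$\sum_{k\equiv a,\ k'\equiv a'}\varepsilon(t_k)^\top\Big\{\sum_lK_l(k,k')A_l\Big\}\varepsilon(t_{k'}),$$
where $K_l(k,k')=\sum_jw_{jk}w_{jk'}$ is computed with $J=J_l$. Its summands are uncorrelated. Also $\max|K_l|\le CJ_l^2/n^2$ and $\sum_{k,k'}|K_l|\le CJ_l$. Its variance is thus at most
$$C\sum_{l\le l'}\frac{J_l^2J_{l'}}{n^2}\|A_l\|_F\|A_{l'}\|_F\le\frac Cm\sum_{l\le l'}2^{-(l'-l)/2}\,8^{(l+l')/2}\|A_l\|_F\|A_{l'}\|_F\le\frac Cm\sum_l8^l\|A_l\|_F^2.\qquad\square$$

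**Proposition 5.2.** *Let $T\subset\mathbb S$ be finite. Each $A\in T$ can be written as a finite sum $\sum_{l\ge0}A_l$ so that*
$$\sum_l8^l\|A_l\|_F^2\le C\mathfrak g(T)^2 \tag{5.2}$$
*and, for any sub-Gaussian $V_0,V_1,\dots$, however dependent,*
$$\mathrm E\max_{A\in T}\Big(\sum_l2^{-l/2}|\langle A_l,V_l\rangle|\Big)^2\le C\mathfrak g(T)^2. \tag{5.3}$$

**Proof of Proposition 5.2.** Take nearly optimal sets in (3.1), with $T_j=T$ for large $j$. Let $\pi_j(A)$ be a nearest point of $T_j$. For $j\ge1$ define the link $D_j=\pi_j(A)-\pi_{j-1}(A)$ and its length $d_j=\|D_j\|_F$. Then $\sum_j2^{3j/7}d_j^{8/7}\le\{C\mathfrak g(T)\}^{8/7}$. Rescale $T$ so that the right side equals one.

Give each nonzero link the level
$$l(j)=\big\lfloor\log_2(2^{j/7}d_j^{-2/7})\big\rfloor\ge0,$$
and let $A_l$ be the sum of the links of level $l$. Then
$$8^{l(j)}d_j^2\le2^{3j/7}d_j^{8/7},\qquad2^{-l(j)/2}\,2^{j/2}d_j\le\sqrt2\,2^{3j/7}d_j^{8/7}. \tag{5.4}$$
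Links of level $l$ have $d_j\asymp2^{j/2}2^{-7l/2}$, so $\|A_l\|_F$ is at most a constant times the largest of their lengths. The first inequality in (5.4) now gives (5.2).

At step $j$ there are at most $2^{2^{j+1}}$ possible links, and each determines its level. By a union bound, for $t\ge C$ and with probability at least $1-Ce^{-ct^2}$, all links satisfy $|\langle D_j,V_{l(j)}\rangle|\le t2^{j/2}d_j$. The second inequality in (5.4) gives (5.3). $\square$

**Proof of Theorem 3.1, upper bound.** Rounding $A$ to a finite $\eta$-net $T\subset\mathcal A$ changes the target by at most $\nu p^{1/2}\eta$, which can be made arbitrarily small. Write $\mathfrak g=\mathfrak g(T)$. By (5.2), $\|A_l\|_F\le C\mathfrak g\,2^{-3l/2}$.

The levels omitted from (3.3) contribute at most $C\mathfrak g\,n^{-3/4}\|\Gamma\|_F\le C\mathfrak g\,n^{-1/2}$. The terms $b_{J_l}$ contribute at most $C\mathfrak g\,p^{1/2}/m$, and the terms $Q'_{J_l}$ at most $C\mathfrak g\,e^{-cm}$ in expectation. The terms $V_{J_l}$ contribute at most $C\mathfrak g\,m^{-1/2}$ by (5.3). So do the terms $N_{J_l}$, by Proposition 5.1(c) and (5.2). $\square$

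The lower bound needs three further propositions. The first is a converse of Proposition 5.2.

**Proposition 5.3.** *Let $T\subset\mathbb S$ be finite, $\mathfrak g=\mathfrak g(T)>0$, and $16^L\ge p^2$. There are a random $A\in T$ and two sequences $(G_l^+)_{l=0}^L$ and $(G_l^-)_{l=0}^L$, each consisting of independent standard Gaussian elements of $\mathbb S$, with the following property. Put $u_l=G_l^+-G_l^-$, with $u_l=0$ for $l>L$, and*
$$h=\sum_l2^{-l/2}u_l,\qquad h_{<l}=\sum_{i<l}2^{-i/2}u_i,\qquad\mathcal W^2=\sum_{l\ge1}8^{-l}\|h_{<l}\|_F^2 .$$
*Then*
$$\mathrm E|\langle A,h\rangle|\ge c\mathfrak g,\quad\mathrm E\langle A,h\rangle^2\le C\mathfrak g^2,\quad\mathrm E\mathcal W^2\le C,\quad\mathrm E\|h\|_F^2\le C(1+\log|T|)^{3/4}.$$

**Proof of Proposition 5.3.** *Step 1: reduction.* It suffices to obtain the first inequality together with
$$\sum_l16^{-l}\,\mathrm E\|u_l\|_F^2\le16,\qquad\max_l\mathrm E\|u_l\|_F^2\le4+2\log|T|. \tag{5.5}$$
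Indeed, Young's convolution inequality gives $\mathcal W^2\le C\sum_l16^{-l}\|u_l\|_F^2$. Minkowski's inequality gives
$$(\mathrm E\|h\|_F^2)^{1/2}\le C\sum_l2^{-l/2}\min\{4^l,(1+\log|T|)^{1/2}\}\le C(1+\log|T|)^{3/8}.$$
Finally, $\langle A,h\rangle=\sum_l\langle A_l,h-h_{<l}\rangle+\sum_l\langle A_l,h_{<l}\rangle$. The matrix $2^{l/2}(h-h_{<l})$ is a difference of two centered Gaussian elements with covariance at most twice the identity. So (5.3) bounds the first sum. By (5.2), the second sum is at most $C\mathfrak g\mathcal W$ in absolute value.

Let $D=\max_{A\in T}\|A\|_F$ and let $C_1$ be a large constant. If $\mathfrak g\le C_1D$, take a nonrandom $A$ of norm $D$. Let $G_0^-$ be the reflection of $G_0^+$ in the hyperplane orthogonal to $A$, and let $G_l^-=G_l^+$ for $l\ge1$. This meets all the requirements. From now on, $\mathfrak g>C_1D$.

*Step 2: a prior on $T$.* For a probability $\mu$ on $T$, define
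$$\Phi_\mu(A,t)=-\log\sum_{B\in T}\mu(B)e^{-t\|A-B\|_F^2},\qquad\Psi(A,\mu)=\int_0^\infty\Phi_\mu(A,t)\,t^{-11/7}dt .$$
For $j\ge1$, let $\rho_j(A)$ be the smallest radius of a closed ball around $A$ with mass at least $2^{-2^j}$. Go through these balls in increasing order of radius, keeping each one that is disjoint from those already kept. The centers kept form a set $T_j$ with $|T_j|\le2^{2^j}$ and $\operatorname{dist}(A,T_j)\le2\rho_j(A)$.

For $t\ge s_j:=2^j/\rho_j(A)^2$, the sum defining $\Phi_\mu$ is at most $2^{-2^j}+e^{-2^j}$, so $\Phi_\mu(A,t)\ge(2^j-1)\log2$. As $s_j$ is nondecreasing,
$$\Phi_\mu(A,t)\ge(\log2)\sum_{j\ge1}2^{j-1}\mathbf 1(t\ge s_j),\qquad\text{and hence}\qquad\Psi(A,\mu)\ge c\sum_{j\ge1}2^{3j/7}\rho_j(A)^{8/7}.$$
The term $j=0$ in (3.1) is at most $D^{8/7}$. Thus $\max_A\Psi(A,\mu)\ge c\mathfrak g^{8/7}$ for every $\mu$, where $c$ does not depend on $C_1\ge2$.

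The function $\Psi(A,\mu)$ is convex in $\mu$, and it is finite when $\mu$ has full support. Separate the convex set $\{y\in\mathbb R^T:y\ge\Psi(\cdot,\mu)\text{ for some such }\mu\}$ from the orthant $\{y:\max y<c\mathfrak g^{8/7}\}$. This gives a probability $\pi$ with
$$\sum_A\pi(A)\Psi(A,\mu)\ge c\mathfrak g^{8/7} \tag{5.6}$$
for every fully supported $\mu$. Mixing $\pi$ with a vanishing amount of the uniform law and using convexity extends (5.6) to $\mu=\pi$.

*Step 3: a Gaussian channel.* Let $A\sim\pi$, and observe $tA+\beta_t$, $t\ge0$, where $\beta$ is an independent standard Brownian motion in $\mathbb S$. Let $\bar A_t$ be the posterior mean at time $t$ and put $v(t)=\mathrm E\|A-\bar A_t\|_F^2$. Then $v$ is nonincreasing and $v(t)\le\min(D^2,p^2/t)$. We use two classical facts.

- The mutual information between $A$ and the observation up to time $t$ is $\mathcal I(t)=\frac12\int_0^tv(s)\,ds$ (Duncan, 1970). It is at most $\log|T|$.
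- The innovation $\widetilde\beta_t=\beta_t+\int_0^t(A-\bar A_s)\,ds$ is a standard Brownian motion (Liptser and Shiryaev, 2001, Chapter 7).

Draw $A'$ from the posterior at time $t$. Its marginal law is $\pi$. The Gibbs variational principle gives
$$\Phi_\pi(A,t)\le t\,\mathrm E(\|A-A'\|_F^2\mid A)+\mathrm{KL}\{\mathrm{law}(A'\mid A)\,\|\,\pi\}.$$
Taking expectations and using data processing, $\mathrm E\Phi_\pi(A,t)\le2tv(t)+\mathcal I(t)\le5\mathcal I(t)$. Define $R<\infty$ by
$$R^{8/7}=\int_0^\infty v(t)\,t^{-4/7}dt .$$
By (5.6) and Fubini's theorem, $R\ge c\mathfrak g$. In particular $R\ge3D$ when $C_1$ is large.

*Step 4: the two sequences.* Put $\tau_l=2^{7l}/R^2$ and $\eta_l=\int_{\tau_l}^{\tau_{l+1}}v(t)\,dt$. Let $G_l^+$ and $G_l^-$ be the standardized increments of $\widetilde\beta$ and $\beta$ over $[\tau_l,\tau_{l+1}]$. Then $u_l=(127\tau_l)^{-1/2}\int_{\tau_l}^{\tau_{l+1}}(A-\bar A_t)\,dt$. Since $\mathrm E\langle A,A-\bar A_t\rangle=v(t)$,
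$$\mathrm E\|u_l\|_F^2\le\eta_l,\qquad\mathrm E\langle A,h\rangle=\frac R{\sqrt{127}}\sum_{l\le L}16^{-l}\eta_l .$$
On $[\tau_l,\tau_{l+1}]$, the function $(R^2t)^{-4/7}$ lies between $16^{-l-1}$ and $16^{-l}$. Therefore
$$1-\frac{7D^2}{3R^2}\le\sum_{l\ge0}16^{-l}\eta_l\le16 .$$
Together with $\eta_l\le2\log|T|$, this proves (5.5). Also $\eta_l\le5p^2$, so the terms with $l>L$ add up to at most $1/3$. Hence $\sum_{l\le L}16^{-l}\eta_l\ge1/3$, which gives the first inequality. $\square$

Under a shift, Gaussian noise of size $\sigma$ reduces total variation by a factor $\sigma$. After a hidden rotation the factor becomes $\sigma^2$.

**Proposition 5.4.** *For $l=1,\dots,L$, let $x_l^\pm$ be nonrandom $p\times n_l$ matrices with $n_l\ge2$ and $\|x_l^\pm\|_2\le K n_l^{1/2}$. Let $O_l$ be Haar distributed on $SO(n_l)$ and let $Z_l$ be standard Gaussian matrices, all independent. The total variation distance between the laws of $(x_l^+O_l+\sigma_lZ_l)_l$ and $(x_l^-O_l+\sigma_lZ_l)_l$ is at most*
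$$CK\Big(\sum_l\sigma_l^{-4}\|x_l^+-x_l^-\|_F^2\Big)^{1/2}.$$

**Proof of Proposition 5.4.** For a measurable $F$ with $|F|\le1$, let $\psi(w)=\mathrm EF((w_l+\sigma_lZ_l)_l)$. The Hessian of $\psi$ in its $l$-th argument is $\nabla_l^2\psi=\sigma_l^{-2}\mathrm E\{F\cdot(Z_l\otimes Z_l-\mathrm{Id})\}$. Bessel's inequality gives
$$\sum_l\sigma_l^4\|\nabla_l^2\psi\|_F^2\le2. \tag{5.7}$$
Put $\delta_l=x_l^+-x_l^-$ and $x_l=x_l^-+s\delta_l$ for $0\le s\le1$. The derivative of $\mathrm E\psi((x_lO_l)_l)$ in $s$ is $\sum_l\mathrm E\langle\delta_lO_l,\nabla_l\psi\rangle$.

Let $(E_\alpha)$ be an orthonormal basis of the antisymmetric $n_l\times n_l$ matrices, so that $\sum_\alpha E_\alpha^2=-(n_l-1)I/2$. The number $\mathrm E\langle\delta_lO_lE_\alpha,\nabla_l\psi\rangle$ does not change when $O_l$ is replaced by $O_le^{tE_\alpha}$. Differentiating at $t=0$ and summing over $\alpha$,
$$\frac{n_l-1}2\,\mathrm E\langle\delta_lO_l,\nabla_l\psi\rangle=\mathrm E\sum_\alpha\nabla_l^2\psi\,[\delta_lO_lE_\alpha,\ x_lO_lE_\alpha].$$
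On antisymmetric matrices, the map $E\mapsto\delta_lO_lE$ has Hilbert–Schmidt norm $\{(n_l-1)/2\}^{1/2}\|\delta_l\|_F$. The map $E\mapsto x_lO_lE$ has operator norm at most $Kn_l^{1/2}$. Therefore
$$|\mathrm E\langle\delta_lO_l,\nabla_l\psi\rangle|\le2K\|\delta_l\|_F\,\mathrm E\|\nabla_l^2\psi\|_F .$$
Sum over $l$ using (5.7), and integrate over $s$. $\square$

We next describe the morning data in frequency coordinates. Let $N=n/2$, let $X(0)=0$, and let the noise be standard normal. The *morning record* consists of $X(1/2)$ and $Y(t_1),\dots,Y(t_{N-1})$. Subtract $2t_kX(1/2)$ from $Y(t_k)$, apply the discrete sine transform, and rescale. The record is then equivalent to
$$y_j=x_j+\varsigma_j\epsilon_j,\qquad\varsigma_j=2n^{1/2}\sin\{\pi j/(2N)\}\ge j/n^{1/2},\qquad0\le j<N. \tag{5.8}$$
Here $x_0=\sqrt2X(1/2)$, the $\epsilon_j$ are independent standard normal vectors, and the $x_j$ are linear in the path. If $X$ is a Brownian motion with covariance $\gamma$, the $x_j$ are i.i.d. $N(0,\gamma)$. Conversely, such $x_j$ and independent Brownian bridges between the grid points produce that Brownian motion.

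Put $c_0^2=\min(\kappa_1,\kappa_2-\kappa_1)/2$. For Theorem 3.1 take $\kappa_1=\nu/4$ and $\kappa_2=\nu/2$.

**Proposition 5.5.** *Let $T$ be finite with $\mathfrak g(T)>0$, let $p\le n^{1/2}$, and let $n$ be large. There are a $\sigma$-field $\mathcal H$, an event $\mathcal G\in\mathcal H$, $\mathcal H$-measurable matrices $A\in T$ and $\gamma^\pm\succ0$, and morning paths $X^\pm$, all independent of the noise, with the following properties. Put $H=(\gamma^+-\gamma^-)/2$.*

*(a) For each sign, $X^\pm$ given $\gamma^\pm$ is a Brownian motion with covariance $\gamma^\pm$. On $\mathcal G$, $\gamma^\pm\preceq4c_0^2I$.*

*(b) The total variation distance $d_{TV}$ between the conditional laws of the two morning records given $\mathcal H$ satisfies*
$$\mathrm E\{|\langle A,H\rangle|(1-d_{TV})\mathbf 1_{\mathcal G}\}\ge c\,\mathfrak g(T)\,n^{-1/4}.$$

*(c) $\mathrm E(\|H\|_2^2\mathbf 1_{\mathcal G})\le Cn^{-1/2}\min\{p,(1+\log|T|)^{3/4}\}$.*

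**Proof of Proposition 5.5.** Let $L$ be the largest integer with $J_{L+1}\le N$. Then $16^L\ge p^2$ for large $n$. Divide the frequencies into band $0=[0,J_1)$, bands $l=[J_l,J_{l+1})$ for $1\le l<L$, and band $L=[J_L,N)$. Their sizes satisfy $J_l\le n_l\le3J_l$, and $\varsigma_j\ge2^l$ on band $l\ge1$.

Take $A$ and $G^\pm$ from Proposition 5.3, and independent standard Gaussian $p\times n_l$ matrices $\Xi_l$. For a small constant $\lambda>0$ and a sequence $G=(G_i)_{i=0}^L$ in $\mathbb S$, put
$$G_{\ge l}=\sum_{i=l}^L2^{-i/2}G_i,\qquad\mathcal LG=\Big(10\lambda G_{\ge0},\ \big(-\lambda m^{-1/2}G_{\ge l}\,\Xi_l\big)_{l=0}^L\Big).$$
If $\|\Xi_l\|_2\le3n_l^{1/2}$ for all $l$, Young's inequality shows that $\mathcal L$ has operator norm at most $C\lambda\le1$. Otherwise redefine $\mathcal L=0$. With one further independent standard Gaussian vector $G^\circ$, define $B^\pm\in\mathbb S$ and $p\times n_l$ matrices $z_l^\pm$ by
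$$\big(10m^{1/2}B^\pm,(z_l^\pm)_l\big)=\mathcal LG^\pm+(\mathrm{Id}-\mathcal L\mathcal L^*)^{1/2}G^\circ .$$
For each sign, this vector is standard Gaussian given $\Xi$. Hence $B^\pm$, $z^\pm$ and $\Xi$ are independent.

With an independent uniform sign $s$, set
$$x_l^\pm=c_0\{(I+sB^\pm)\Xi_l+sz_l^\pm\},\qquad\gamma^\pm=c_0^2\{(I+sB^\pm)^2+I\}.$$
Let $\mathcal H$ be generated by all the variables introduced so far. Draw independent Haar rotations $O_l$, and use the columns of $x_l^\pm O_l$ as the coefficients of $X^\pm$ in band $l$. Given $sB^\pm$, these columns are i.i.d. $N(0,\gamma^\pm)$.

Let $\mathcal G$ be the event that $\|B^\pm\|_2\le1/2$ and $\|\Xi_l\|_2,\|z_l^\pm\|_2\le3n_l^{1/2}$ for both signs and all $l$. As $p\le m$, standard bounds for Gaussian matrices give $\Pr(\mathcal G^c)\le Ce^{-cm}$. Part (a) follows.

On $\mathcal G$ we have
$$B^+-B^-=\lambda m^{-1/2}h,\qquad x_l^+-x_l^-=c_0s\lambda m^{-1/2}h_{<l}\,\Xi_l .$$
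In particular, band 0 is the same for both signs. Lowering the noise level in band $l\ge1$ to $2^l$ can only increase $d_{TV}$. Proposition 5.4 thus gives $d_{TV}\le C\lambda\mathcal W$ on $\mathcal G$. Moreover,
$$H=c_0^2\big[s\lambda m^{-1/2}h+\{(B^+)^2-(B^-)^2\}/2\big].$$
The average of $|\langle A,H\rangle|$ over $s$ is at least $c_0^2\lambda m^{-1/2}|\langle A,h\rangle|$, and $\mathcal W$ and $\mathcal G$ do not involve $s$. The expectation in (b) is therefore at least
$$c_0^2\lambda m^{-1/2}\Big[\mathrm E|\langle A,h\rangle|-\{\mathrm E\langle A,h\rangle^2\}^{1/2}\big\{C\lambda(\mathrm E\mathcal W^2)^{1/2}+\Pr(\mathcal G^c)^{1/2}\big\}\Big].$$
Proposition 5.3 gives (b) once $\lambda$ is small and $n$ is large.

Finally, $\|H\|_2\le Cm^{-1/2}\|h\|_2$ on $\mathcal G$. Since $h=G^+_{\ge0}-G^-_{\ge0}$, we have $\mathrm E\|h\|_2^2\le Cp$. This and the last bound of Proposition 5.3 give (c). $\square$

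**Proof of Theorem 3.1, lower bound.** Fix a finite $T\subset\mathcal A$. Continue $X^\pm$ through the afternoon with a fresh Brownian motion and volatility $\kappa_1I$. In the model of either sign, let the morning filtration be generated by $\gamma^\pm$ and $X^\pm$, and add $\mathcal H$ at time $1/2$. Condition that model on $\{\gamma^\pm\preceq4c_0^2I\}$. This event is known at time zero and contains $\mathcal G$. Both models then satisfy Assumptions 1 and 2. The risk in each is at least the unconditioned expectation of the loss on $\mathcal G$.

Given $\mathcal H$, the targets $\theta^\pm$ are constants. On $\mathcal G$, the pair $(Y,A)$ is obtained from the morning record by the same randomization for both signs. Le Cam's two-point inequality, applied conditionally, shows that the two risks of any estimator add up to at least
$$\mathrm E\{|\theta^+-\theta^-|(1-d_{TV})\mathbf 1_{\mathcal G}\}. \tag{5.9}$$
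Here $\theta^+-\theta^-=\langle A,H\rangle$. Apply Proposition 5.5(b) and take the supremum over $T$. $\square$

### 5.2 Proofs of Section 4

Our pilot estimators truncate at a diverging level, following Catoni (2012) and Fan and Kim (2018). Take $J=m$ and $1\le y\le m$, and put $\tau=(my)^{-1/2}$. For $v\in\mathbb R^p$, let $\widehat\theta_v$ be the sum over $j$ of the products $\Pi_j=(v^\top Z_j^0)(v^\top Z_j^1)$, each clipped to $[-\tau,\tau]$.

**Proposition 5.6.** *Under Assumption 1, if $|v|\le2$ and $v^\top\gamma(t)v\le C$ for all $t$, then for $x>0$,*
$$\Pr\{|\widehat\theta_v-v^\top\Gamma v|>C\tau(y+x)\}\le6e^{-x}.$$

**Proof of Proposition 5.6.** Let $\theta_j=\int g_j^0g_j^1\,v^\top\gamma v\,dt$, and let $d_j$ be the clipped $\Pi_j$ minus $\theta_j$. Condition on the filtration and on the noise up to the left end of $I_j$. Then $\Pi_j-\theta_j$ is centered, and $\Pi_j$ has second moment at most $C/m^2$, because its two factors carry independent noise.

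Hence $|d_j|\le C\tau$, the conditional mean of $d_j$ is at most $C/(m^2\tau)$ in absolute value, and its conditional second moment is at most $C/m^2$. So the conditional expectation of $e^{\pm d_j/\tau}$ is at most $e^{Cy/m}$. Multiply these bounds within each class of $j$ modulo 3 and apply Markov's inequality. Finally, $|\sum_j\theta_j-v^\top\Gamma v|\le C/m$. $\square$

Under Assumption 2 and $\Gamma\in\mathcal K$, take $y=p$ and a $1/4$-net of the unit sphere with at most $9^p$ points. Let $\widetilde\Gamma\in\mathcal K$ minimize $\max_v|\widehat\theta_v-v^\top\widetilde\Gamma v|$, the maximum being over the net. Then $\|\widetilde\Gamma-\Gamma\|_2\le4\max_v|\widehat\theta_v-v^\top\Gamma v|$. A union bound gives, for each fixed $k$,
$$\mathrm E\|\widetilde\Gamma-\Gamma\|_2^k\le C\delta^k,\qquad\delta=(p/m)^{1/2}. \tag{5.10}$$
Let $\mathcal X$ be generated by $\mathcal F_1$ and the noise in classes 0 and 1.

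**Proof of Theorem 4.1.** Take $M=4$ and $A=\nabla f(\widetilde\Gamma)$, and compute $\widehat\theta$ from (3.3) with $i=1$. Since $A$ is $\mathcal X$-measurable, the proof of the upper bound in Theorem 3.1 applies without change. The estimator $\widehat f=f(\widetilde\Gamma)+\widehat\theta-\langle A,\widetilde\Gamma\rangle$ satisfies
$$|\widehat f-f(\Gamma)|\le|\widehat\theta-\langle A,\Gamma\rangle|+\Lambda\|\widetilde\Gamma-\Gamma\|_2^2 .$$
The upper bound follows from (5.10).

For the lower bound, take a finite set $T$ of gradients. For each $A\in T$ choose $\Gamma_A\in\mathcal K$ with $\nabla f(\Gamma_A)=A$, and apply Proposition 5.5. On $\mathcal G$, the number $t=\|H\|_2/(\kappa_2-\kappa_1)$ is at most one. There define
$$\Gamma^\pm=(1-t)\Gamma_A+t\,\frac{\kappa_1+\kappa_2}2I\pm\frac H2 .$$
Then $\Gamma^\pm\in\mathcal K$ and $\|\Gamma^\pm-\Gamma_A\|_2\le\|H\|_2$. Off $\mathcal G$, put $\Gamma^\pm=\kappa_1I$.

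Build two models as in the proof of Theorem 3.1, now with afternoon volatility $2\Gamma^\pm-\gamma^\pm$. After the conditioning this matrix lies between $0$ and $\nu I$, and the integrated volatility is $\Gamma^\pm$. On $\mathcal G$ the afternoon volatility is the same for both signs. So (5.9) holds with $\theta^\pm=f(\Gamma^\pm)$, and
$$|f(\Gamma^+)-f(\Gamma^-)-\langle A,H\rangle|\le\Lambda\|H\|_2^2 .$$
By Proposition 5.5(b) and (c),
$$\mathcal R(f)\ge c\,\mathfrak g(T)n^{-1/4}-C\Lambda n^{-1/2}\min\{p,(1+\log|T|)^{3/4}\}. \tag{5.11}$$
Take the supremum over $T$. $\square$

**Proof of Theorem 4.2.** *Lower bound.* We have $\nabla\varphi(\Gamma)=-vv^\top$ with $v=\Gamma^{-1}\mathbf e$, and $\Lambda\le C$. As $\Gamma$ ranges over $\mathcal K$, the vector $v$ fills a Euclidean ball of fixed radius on which $v^\top\mathbf e\ge1/\kappa_2$. On this ball,
$$\|vv^\top-ww^\top\|_F\ge|v-w||v+w|/\sqrt2\ge c|v-w| .$$
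So there is a $c$-separated set $T$ of $2^p$ gradients, and $\mathfrak g(T)\ge cp^{3/8}$. By (5.11), $\mathcal R(\varphi)\ge cp^{3/8}n^{-1/4}-Cp^{3/4}n^{-1/2}$. The last term is negligible.

*Upper bound.* Put $\Omega=\widetilde\Gamma^{-1}$ and $\Delta=\widetilde\Gamma-\Gamma$. As $\delta\le n^{-\epsilon/2}$, there is a fixed $K\ge1$ with $\delta^{K+1}\le n^{-1/4}$. The resolvent identity gives
$$\varphi(\Gamma)=\sum_{k=0}^K\mathbf e^\top(\Omega\Delta)^k\Omega\mathbf e+\mathbf e^\top(\Omega\Delta)^{K+1}\Gamma^{-1}\mathbf e. \tag{5.12}$$
The term $k=0$ is known, and the last term is $O(n^{-1/4})$ in $L^1$ by (5.10).

Take $M=2(K+1)$ and $L=\lfloor\frac14\log_2p\rfloor$. For $1\le i\le K$, set
$$D_0^{(i)}=\widetilde\Gamma-\widehat\Gamma^{(i)}_{J_0},\qquad D_l^{(i)}=\widehat\Gamma^{(i)}_{J_{l-1}}-\widehat\Gamma^{(i)}_{J_l}\quad(1\le l\le L).$$
We estimate the $k$-th term of (5.12) by
$$\sum_{l_1+\dots+l_k\le L}\mathbf e^\top\Omega D^{(1)}_{l_1}\,\Omega D^{(2)}_{l_2}\cdots\Omega D^{(k)}_{l_k}\,\Omega\mathbf e. \tag{5.13}$$

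Let $\bar D_l^{(i)}=\mathrm E(D_l^{(i)}\mid\mathcal X)$ for $l\le L$, and $\bar D^{(i)}_{L+1}=\Delta-\sum_{l\le L}\bar D_l^{(i)}$. By Proposition 5.1(a) and (5.10), $\|\bar D_l^{(i)}\|_2$ is $O(\delta2^{-l/2})$ in every fixed $L^s$ norm, for $0\le l\le L+1$. Factors with different $i$ are independent given $\mathcal X$. Thus the conditional bias of (5.13) is a sum of at most $(L+2)^k$ products of $\bar D$'s whose indices add up to more than $L$. Its $L^1$ norm is at most $C(L+2)^k\delta^kp^{-1/8}$.

For nonrandom unit vectors $u,w$, Proposition 5.1(c) gives
$$\operatorname{var}(u^\top D_l^{(i)}w\mid\mathcal X)\le C\Upsilon8^l\delta^2/p,\qquad\mathrm E(|D_l^{(i)}w|^2\mid\mathcal X)\le\|\bar D_l^{(i)}\|_2^2+C\Upsilon8^l\delta^2 .$$
Take one summand of (5.13) and subtract its conditional mean. The result telescopes into $k$ products. Each has one factor $D-\bar D$, with factors $\bar D$ to its left and factors $D$ to its right. By conditional independence, the last display and Hölder's inequality, its $L^2$ norm is at most
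$$Cp^{-1/2}\delta^k8^{L/2}\le C\delta^kp^{-1/8}.$$
The total error of (5.13) is therefore at most $C(L+2)^k\delta^kp^{-1/8}$. For $k\ge2$ this is at most $C\delta p^{-1/8}$, since $\delta\le n^{-\epsilon/2}$.

For $k=1$, the sum (5.13) collapses to $\mathbf e^\top\Omega(\widetilde\Gamma-\widehat\Gamma^{(1)}_{J_L})\Omega\mathbf e$. Its error is at most $C\delta2^{-L/2}+C(8^L/m)^{1/2}\le C\delta p^{-1/8}$. Finally, $\delta p^{-1/8}\le p^{3/8}n^{-1/4}$.

*Static models.* Cut each half of the day into $K+1$ intervals of comparable length with disjoint observations. On each interval, rescale time and apply (3.2) with $J\asymp m$. Combine the $i$-th morning interval with the $i$-th afternoon interval, weighting each by the reciprocal of twice its length. This gives independent matrices $\widehat\Gamma^{[i]}$, and by Proposition 5.1,
$$\|\mathrm E\widehat\Gamma^{[i]}-\Gamma\|_2\le C/m,\qquad\operatorname{var}\langle A,\widehat\Gamma^{[i]}\rangle\le C\|A\|_F^2/m. \tag{5.14}$$
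Compute the pilot from the pair $i=0$, combining the statistics $\widehat\theta_v$ in the same way. Use (5.13) with $L=0$ and $D_0^{(i)}=\widetilde\Gamma-\widehat\Gamma^{[i]}$, and condition on the pilot alone. The bias of each term is $O(1/m)$. The same telescoping shows that its fluctuation is $O(m^{-1/2})$. $\square$

**Proof of Theorem 4.3(a).** We construct two models in which each asset's afternoon variance reacts to its morning path. The reactions have opposite effects on $\varphi$, but the data have almost the same law.

*Step 1: the morning.* Put
$$b=\frac q{2b_1}<\frac12,\qquad d=\frac{1-2b}8,\qquad\kappa=1-b-3d>\frac12,\qquad u=\frac4d-1 .$$
Let $a^2=c_1\log p/n^{1/2}$ for a small constant $c_1$, and let $k=\lfloor a^{-q}\rfloor$. For large $n$ we have $k^2\le p^b$ and $ak\asymp\alpha_n$.

Let $p_1=\lfloor p/3\rfloor$. The first $p_1$ assets, the *leaders*, form a standard Brownian motion $W'$ throughout the day. The next $p_1$ assets are the *followers*. At time zero, follower $i$ independently draws $\theta_i\sim\mathrm{Bernoulli}(1/2)$ and a uniform set of $k$ leaders. Let $\lambda_i$ be $a$ times the indicator vector of this set. In the morning,
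$$X_i=\theta_i\lambda_i^\top W'+(1-\theta_ia^2k)^{1/2}W_i'' ,$$
where the $W_i''$ are independent standard Brownian motions.

The remaining assets are independent of all these and have constant volatility $I+\sum_{j\le r}jp\,\bar q_j\bar q_j^\top$. The $\bar q_j$ are normalized indicators of disjoint groups of size $\lfloor p/(3r)\rfloor$. This block supplies $\Theta$.

*Step 2: the likelihood ratio of one follower.* Condition on the leaders' morning paths, and let $\xi=(\xi_j)_{j<N}$ be their coefficients in (5.8). Let $x,y\in\mathbb R^N$ be the coefficients and the record of one follower. If $\theta=0$, then $x$ is standard normal; all function norms below refer to this law. If $\theta=1$, Mehler's formula gives the likelihood ratio
$$\mathsf L(x)=\sum_\alpha c_\alpha\mathsf H_\alpha(x),\qquad c_\alpha=\mathrm E_\lambda\big\{|\lambda|^{|\alpha|}\,\mathsf H_\alpha\big((\lambda^\top\xi_j/|\lambda|)_j\big)\big\}.$$
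Here the $\mathsf H_\alpha$ are the orthonormal Hermite polynomials and $|\alpha|=\sum_j\alpha_j$. Averaging over $\xi$ gives $\mathrm Ec_\alpha^2=\mathrm E(\lambda^\top\lambda')^{|\alpha|}$, where $\lambda'$ is an independent copy of $\lambda$.

Put $\omega_j=(1+\varsigma_j^2)^{-1}$ and $\omega^\alpha=\prod_j\omega_j^{\alpha_j}$. Let $\mathsf T$ be conditional expectation given $y$ under $\theta=0$. The functions $\mathsf T\mathsf H_\alpha$ are orthogonal, with squared norms $\omega^\alpha$. Since $\kappa>1/2$, we have $\sum_j\omega_j^\kappa\le Cn^{1/2}$. Define
$$\chi=\sum_{\alpha\ne0}u^{|\alpha|}(\omega^\alpha)^\kappa c_\alpha^2 .$$
Because $0\le\lambda^\top\lambda'\le a^2k\to0$, for small $c_1$ we obtain
$$1+\mathrm E\chi=\mathrm E\prod_j(1-u\omega_j^\kappa\lambda^\top\lambda')^{-1}\le\mathrm E\exp(Cn^{1/2}\lambda^\top\lambda')\le\exp(k^2p^d/p_1).$$
The last step bounds the moment generating function of the hypergeometric overlap by the binomial one. By Markov's inequality, $\chi\le p^{b+2d-1}$ with probability tending to one. Fix such a $\xi$.

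Let $\mathsf L_1=\sum_{\omega^\alpha\ge1/p}c_\alpha\mathsf H_\alpha$. Then
$$\|\mathsf T(\mathsf L-\mathsf L_1)\|_{L^2}^2\le p^{\kappa-1}\chi\le p^{-1-d}.$$
Hypercontractivity (Nelson, 1973) states that $\|\sum e_\alpha\mathsf H_\alpha\|_{L^{u+1}}^2\le\sum u^{|\alpha|}e_\alpha^2$. Hence $\|\mathsf L_1-1\|_{L^{u+1}}^2\le p^\kappa\chi\le p^{-d}$.

Let $\mathsf L_2$ be $\mathsf L_1$ clipped to $[-2,2]$. Then $|\mathsf L_1-\mathsf L_2|^2\le|\mathsf L_1-1|^{u+1}$, whose mean is at most $p^{-2}$. Therefore
$$\|\mathsf T(\mathsf L-\mathsf L_2)\|_{L^2}^2\le4p^{-1-d}. \tag{5.15}$$

*Step 3: the afternoon.* At time $1/2$, follower $i$ draws a label $\ell_i\in\{-1,1\}$. Given the past, the labels are independent. In the model of sign $\pm$, the conditional mean of $\ell_i$ is
$$\pm\tfrac12\ \text{ if }\theta_i=1,\qquad\mp\tfrac12\mathsf L_2(x^{(i)})\ \text{ if }\theta_i=0,$$
where $x^{(i)}$ is the follower's coefficient vector. In the afternoon, follower $i$ is an independent Brownian motion with variance rate $2-\ell_i$. The labels do not involve the noise, so Assumption 1 holds.

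Given the leaders, the pairs $(y,\ell)$ are i.i.d. across followers. Take as reference measure the law of $y$ under $\theta=0$ times the uniform law of $\ell$. The density of one pair is
$$f_\pm=\tfrac12(1+\mathsf T\mathsf L)\pm\tfrac14\,\ell\,\mathsf T(\mathsf L-\mathsf L_2).$$
Since $f_++f_-\ge1$, (5.15) gives $\int(\sqrt{f_+}-\sqrt{f_-})^2\le p^{-1-d}$. Summing over the followers, the total variation distance between the two joint laws of the leaders' morning paths, the records and the labels tends to zero. The observations are generated from these by a common randomization. So the same holds for the two laws of $(Y,\ell)$.

*Step 4: the targets.* With probability tending to one, no leader is chosen more than $2k$ times. Condition both models on this event. It is known at time zero, and the conditioning changes each law by $o(1)$ in total variation.

Let $B$ have rows $\theta_i\lambda_i^\top$. The block of $\Gamma$ for the followers and the leaders is $D+E$, where
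$$E=\frac12\begin{pmatrix}BB^\top-\operatorname{diag}(BB^\top)&B\\B^\top&0\end{pmatrix}.$$
The matrix $D$ is diagonal, with entries $1$ for the leaders and $D_{ii}^{-1}=(3+\ell_i)/4$ for the followers. We have $\|B\|_2\le\sqrt2ak\to0$, and
$$\sum_j|E_{ij}|^q\le2ka^q+2(ka^q)^2\le4\quad\text{for every }i.$$
Hence Assumption 3 holds when $S$ is large in terms of $r$.

Expanding $(D+E)^{-1}$ gives
$$p\,\varphi(\Gamma)=F(\ell)-\frac{ak}4\sum_i\theta_i(3+\ell_i)+O\{p(ak)^2\},$$
where the function $F$ is the same in both models. The pairs $(\theta_i,\theta_i\ell_i)$ are i.i.d. with mean $(1/2,\pm1/4)$. Therefore
$$p\,\varphi(\Gamma)=F(\ell)-akp_1\{3/8\pm1/16+o_P(1)\}.$$
For small $c$, an estimator with error below $c\alpha_n$, used together with $\ell$, identifies the sign outside an event of vanishing probability. By Step 3, the two error probabilities of any test add up to at least $1-o(1)$. This proves (a). $\square$

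**Proof of Theorem 4.3(b) and (c).** Take $y=\log p$ in Proposition 5.6. With the coordinate vectors $e_i$, set $\check\Gamma_{ij}=(\widehat\theta_{e_i+e_j}-\widehat\theta_{e_i-e_j})/4$. Then
$$\Pr\big[\max_{i,j}|\check\Gamma_{ij}-\Gamma_{ij}|\ge C\{\log(p\vee n)/n^{1/2}\}^{1/2}\big]\le1/p .$$
Put $\beta_n=S/p+\{\log(p\vee n)/n^{1/2}\}^{1/2}$. Theorem 4.1 of Fan and Kim (2018) applies to any input with this property and any sequence of models satisfying Assumption 3. It states that POET, with $r$ factors and a threshold equal to a large multiple of $\beta_n$, satisfies $\|\widehat\Gamma_{POET}^{-1}-\Gamma^{-1}\|_2\le C\beta_n^{1-q}$ with probability tending to one. In our range of $p$, $\beta_n^{1-q}\asymp\alpha_n$. This proves (b).

For (c), split a static model into two independent samples, as was done for (5.14). From the first, compute $\check\Gamma$, the matrix $\widehat Q$ of its $r$ leading eigenvectors, and $\widehat v=\widehat\Gamma_{POET}^{-1}\mathbf e$. Let $\bar Q$ contain the $r$ leading eigenvectors of $\Theta$, and let $v=\Gamma^{-1}\mathbf e$.

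With probability tending to one, $|\widehat v-v|\le C\alpha_n$ and $\|\check\Gamma-\Theta\|_2=o(p)$. The Davis–Kahan theorem then shows that $\bar Q^\top\widehat Q$ has a bounded inverse. Let $\mathcal V$ be the span of $\widehat v$ and the columns of $\widehat Q$. The vector
$$w_0=\widehat v-\widehat Q(\bar Q^\top\widehat Q)^{-1}\bar Q^\top(\widehat v-v)\in\mathcal V$$
satisfies $\Theta(w_0-v)=0$ and $|w_0-v|\le C\alpha_n$. Since $\|\Sigma\|_2\le S$,
$$0\le\varphi(\Gamma)-\max_{w\in\mathcal V}(2\mathbf e^\top w-w^\top\Gamma w)=\min_{w\in\mathcal V}(w-v)^\top\Gamma(w-v)\le C\alpha_n^2 .$$

Estimate this maximum by replacing $\Gamma$ with the matrix $\widehat\Gamma^{[1]}$ from the second sample. In a $\Gamma$-orthonormal basis of $\mathcal V$, the projected prices have dimension at most $r+1$, spot volatility at most $2I$, and noise covariance at most $SI$. Applying (5.14) to them shows that $w^\top\widehat\Gamma^{[1]}w=\{1+O_P(n^{-1/4})\}w^\top\Gamma w$, uniformly over $w\in\mathcal V$. The maximum is thus estimated with relative error $O_P(n^{-1/4})$. As $\varphi(\Gamma)\le S$, part (c) follows. $\square$
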